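# The Critical Dwell Time for Convex Optimization under Persistent Switches among M Objectives Is ⌈log₂ M⌉

Claude

*Autonomous unpublished manuscript*

**Abstract.** When assets are replaced during the execution of an optimization algorithm, its objective switches. Existing analyses give dwell times that suffice for particular algorithms. We determine the dwell time that the problem itself requires. Suppose that the objective switches, at unannounced times, among $M$ unknown smooth convex functions, and that one gradient is measured per step. We prove that an estimate converging to the set of minimizers can be guaranteed if and only if the average dwell time exceeds $\lceil\log_2M\rceil$ steps. At switching rate $\delta$, the minimax fraction of time spent away from the current optimum is exactly $\min\{1,\delta\lceil\log_2M\rceil\}$. These guarantees do not depend on the dimension, the conditioning or the accuracy, and they are sharp in three dimensions. An explicit, dimension-free algorithm that tolerates measurement errors loses only $(1+o(1))\log_2M$ steps per switch. Finally, when the number of objectives is unrestricted, we find the order of the smallest ultimate bound that any algorithm can guarantee.

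## I. Introduction

In many applications of convex optimization, such as relays of drones and resource allocation within teams, assets are exchanged while the algorithm runs. Each configuration of the assets has its own objective and its own minimizer. A designer needs to know how often the configuration may change before optimization becomes impossible.

Baradaran, Le and Teel [1] study this situation for a heavy ball inclusion with finitely many objectives, under the average dwell-time constraint of [3]. Building on [2], they show that an Omega-limit set, which contains the minimizers and the arcs joining them, is semiglobally practically asymptotically stable as the switching rate tends to zero. Related sufficient conditions appear in [4], [5].

The available quantitative results depend on the condition number $\kappa$. Under arbitrary switching, gradient descent has an invariant ball of radius $O(\sqrt\kappa D)$ when the minimizers lie in a ball of radius $D$ [6]. For drifting minimizers, the optimal tracking error is of order $\sqrt\kappa$ times the drift if past objectives remain accessible [7]. For consensus with detected changes at least $\tau$ steps apart, $\tilde O(\sqrt\kappa+\kappa/\tau)$ steps suffice [8]. Online learning exploits recurrence among a few comparators [9], [10], but measures regret against revealed losses. To our knowledge, no earlier work gives a dwell time for this problem that is both necessary and sufficient over all algorithms.

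A method that solves each new problem afresh needs, in high dimension, about $\sqrt\kappa\log(1/\varepsilon)$ steps per switch. We show that the true price of a switch is $\lceil\log_2M\rceil$ steps, even when the objectives are unknown and none stays active long enough to be minimized. The reason is topological. Every finite family has a point at which each nonzero gradient rules out at least half of the family. At or below the critical dwell time, no algorithm can even be sure of approaching the convex hull of the minimizers.

The proofs adapt several known devices: halving [11], search through a dense set of controllers [12], backtracking against faulty answers [13], majority voting by cancellation [14], resisting oracles with local smoothing [15], [16], and proximal steps with a relative error test [17].

## II. Notations

We write $|x|$ for the Euclidean norm, $|x|_Z$ for the distance from $x$ to a set $Z$, and $\mathbb B$ for the closed unit ball. The convex hull of $Z$ is $\operatorname{co}Z$. For a finite set or a word, $|\cdot|$ is its size or length. Throughout, $M\ge2$ and
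$$\Sigma:=\{1,\dots,M\},\qquad m:=\lceil\log_2M\rceil=1+\lfloor\log_2(M-1)\rfloor .$$

## III. Sampled Switched Systems

Let $f_i:\mathbb R^n\to\mathbb R$, $i\in\Sigma$, be the objectives, and let $\sigma:\mathbb Z_{\ge0}\to\Sigma$ be the switching signal. We call the elements of $\Sigma$ modes. A flow can be sped up by rescaling time, so we compare algorithms by counting gradient measurements. At step $k$ the algorithm queries a point $x_k$ and receives the answer
$$g_k=\nabla f_{\sigma(k)}(x_k).$$
An *algorithm* is any deterministic rule that computes $x_k$, and possibly a separate estimate $y_k$, from $g_0,\dots,g_{k-1}$. It is told neither the mode nor the switching times.

**Assumption 1.** Each $f_i$ is convex, has compact sublevel sets, and has an $L$-Lipschitz gradient.

**Assumption 2.** Assumption 1 holds and each $f_i$ is $\mu$-strongly convex. We set $\kappa:=L/\mu$.

Let $Z_i:=\operatorname{argmin}f_i$ and $Z:=\bigcup_iZ_i$. The *outage* of a run is the long-run fraction of time spent away from the current optimum:
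$$\mathcal O:=\sup_{\varepsilon>0}\ \limsup_{T\to\infty}\frac1T\,\#\{k<T:\ |x_k|_{Z_{\sigma(k)}}>\varepsilon\}.$$

## IV. Preliminaries

We first recall the dwell-time constraint and some facts from convex analysis. We then solve the ideal problem in which the family of objectives is known.

### A. Average dwell time and convexity

Let $S(s,t)$ count the steps $k\in(s,t]$ with $\sigma(k)\ne\sigma(k-1)$. For $\delta\in(0,1]$, the signal has average dwell time $1/\delta$ if, for some $N_0$,
$$S(s,t)\le\delta(t-s)+N_0\qquad\text{for all }0\le s\le t.\tag{1}$$

Under Assumption 1, for each $\varepsilon>0$,
$$\inf\{|\nabla f_i(x)|:\ |x|_{Z_i}\ge\varepsilon\}>0.\tag{2}$$
Indeed, $f_i-\min f_i\ge a>0$ on the compact set $\{|x|_{Z_i}=\varepsilon\}$. Convexity along the segment from $x$ to its projection on $Z_i$ then gives $|\nabla f_i(x)|\ge a/\varepsilon$.

Under Assumption 2, with $g=\nabla f_i(x)$ and $Z_i=\{z\}$, we use the standard inequalities
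$$\langle g,x-z\rangle\ge\max\{\mu|x-z|^2,\ |g|^2/L\},\qquad|\nabla f_i(x-g/L)|\le(1-1/\kappa)|g|.\tag{3}$$

### B. Ideal system analysis

A *majority* of a set $V$ is a subset with more than $|V|/2$ elements.

**Lemma 1.** Under Assumption 1, for every nonempty $V\subset\Sigma$ there is a point $x_V$ at which no majority of $V$ shares a nonzero gradient.

*Proof.* Choose $r$ such that $f_i(x)>f_i(0)$ for all $i$ whenever $|x|=r$. By convexity, $\langle\nabla f_i(x),x\rangle>0$ on this sphere.

Suppose that at every $x\in r\mathbb B$ some majority shares a nonzero gradient $F(x)$. Any two majorities intersect, so $F$ is well defined. For each majority $W$, the set of points of $r\mathbb B$ where the gradients of $W$ coincide is closed, and $F$ is continuous on it. These finitely many sets cover $r\mathbb B$, so $F$ is continuous.

By Brouwer's theorem, $x\mapsto-rF(x)/|F(x)|$ has a fixed point. There $|x|=r$ and $\langle F(x),x\rangle<0$, a contradiction. ∎

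Given points $p_V$, define the *halving automaton* as follows. Its state is a nonempty set $V\subset\Sigma$, initially $\Sigma$. It queries $p_V$, receives $g$, forms $I=\{i\in\Sigma:\nabla f_i(p_V)=g\}$, and updates
$$V^+=\begin{cases}V\cap I&\text{if }V\cap I\neq\emptyset,\\ I&\text{otherwise (a reset).}\end{cases}\tag{4}$$

**Lemma 2.** Let $\varepsilon\ge0$. Suppose that, for every $V$, no majority of $V$ shares a gradient of norm greater than $\varepsilon$ at $p_V$. If the automaton starts at step $s$, then for every signal and every $t\ge s$,
$$\#\{k\in[s,t]:|g_k|>\varepsilon\}\le m\,(S(s,t)+1).$$

*Proof.* The state consists of the modes consistent with all answers since the last reset, that reset included, or since step $s$ if there has been none. If the mode has not changed since then, it lies in $V\cap I$ and no reset occurs. Hence there are at most $S(s,t)$ resets.

A step with $|g_k|>\varepsilon$ that is not a reset at least halves $|V|$. Before the first reset there are at most $\lfloor\log_2M\rfloor\le m$ such steps. A reset produces a state disjoint from the previous one, and so of size at most $M-1$. The reset and the steps before the next reset therefore contribute at most $1+\lfloor\log_2(M-1)\rfloor=m$. ∎

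With $p_V=x_V$ and $\varepsilon=0$, the automaton sits exactly at a current minimizer except for $m$ steps initially and $m$ steps per switch.

## V. Online Optimization with Persistent Switches

Our main result states that the bound of Lemma 2 is optimal, and that it is attained asymptotically with no knowledge of the family.

**Theorem 1.**

(a) There is an algorithm, depending only on $n$, such that for every $M$, every family satisfying Assumption 1 and every signal satisfying (1),
$$\mathcal O\le\delta\lceil\log_2M\rceil .$$
If $1/\delta>\lceil\log_2M\rceil$, its estimate satisfies $|y_k|_Z\to0$.

(b) For every $M$ there is a constant $C_M$ with the following property. For every $R\ge2$ there are two families $(f_i^+)$ and $(f_i^-)$ on $\mathbb R^3$ that satisfy Assumption 2 with $\kappa\le C_MR^2$ and have their minimizers in $(0,0,\pm R)+\mathbb B$, respectively. For every algorithm and every $\delta\in(0,1]$, some signal satisfying (1) with $N_0=1$ gives
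$$\mathcal O\ge\min\{1,\delta\lceil\log_2M\rceil\}$$
on the family $(f_i^+)$. If $1/\delta\le\lceil\log_2M\rceil$, the two families produce identical answers under this signal, and for one of them
$$\limsup_{k\to\infty}|y_k|_{\operatorname{co}Z}\ge R-1.$$
This holds even if the algorithm knows both families and observes the active function on an arbitrarily small neighborhood of each query.

The algorithm in (a) is an exhaustive search, and its queries need not stay bounded. The next theorem gives an explicit algorithm built from gradient steps. It has bounded queries, tolerates measurement errors, and pays only $O(\log\log M)$ more steps per switch.

**Theorem 2.** Let Assumption 2 hold, let $G\ge\max_i|\nabla f_i(x_0)|$, and let $0<\varepsilon\le G$. Let $\tau$ be the least positive integer with $2^{\tau-1}\ge M(\tau+1)$, so that $\tau=\log_2M+\log_2\log_2M+O(1)$. Set
$$\nu:=\frac{\varepsilon}{200\kappa},\qquad N:=\Big\lceil2\kappa\ln\frac{2G}\varepsilon\Big\rceil,\qquad K:=2\tau M(2N+3).$$
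Allow each answer an arbitrary error of norm at most $\nu$. The algorithm of Section VIII, which uses only $x_0,M,\mu,L,G,\varepsilon$, keeps $|x_k-x_0|\le4G/\mu$. For every signal, every $T$ and every dimension, it satisfies
$$\#\{k\le T:\ |\nabla f_{\sigma(k)}(x_k)|>2\varepsilon\}\le(\tau+1)\,S(0,T)+K^\tau .$$

The last theorem describes what can be achieved when there are too many modes for Theorem 1(a) to give convergence.

**Theorem 3.** Let Assumption 2 hold, with $Z\subset c+D\mathbb B$.

(a) There are an absolute constant $C$ and an algorithm, using only $L$ and $\delta$, such that for all $M$, all $n$ and all signals satisfying (1),
$$\limsup_{k\to\infty}|y_k-c|\le C(1+\delta\sqrt\kappa)D.$$

(b) Let $\delta\sqrt\kappa\ge24$ and $\tau=\lceil1/\delta\rceil$. For every algorithm there are a family with $M=2^\tau\tau!$, $n=\tau+1$ and $D=1$, and a signal satisfying (1) with $N_0=1$, such that
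$$\limsup_{k\to\infty}|y_k-c|\ge\delta\sqrt\kappa/24.$$

For fixed $M$ and large $\kappa$, Theorems 1 and 3(a) show that the best ultimate distance to $Z$ is discontinuous in the dwell time. It is zero for $1/\delta>m$, and of order $\sqrt\kappa D$ for $1/\delta\le m$. The proofs are given in Sections VII–IX.

## VI. The Relay Example

The relay problem of [1] is to minimize $\phi_\sigma(q)=\sum_j\phi_{j,\sigma}(q_j)$ subject to $\mathbf 1^Tq=d$. Write $q=q^\circ+Ux$, where $q^\circ$ is feasible and the columns of $U$ form an orthonormal basis of $\mathbf 1^\perp$. The gradient in $x$ carries the same information as the Laplacian gradient used in [1]. Our upper bounds therefore apply, with centralized algorithms whose queries all satisfy the balance constraint.

The families in Theorem 1(b) are not separable. However, two drones and the nested intervals of [15] already force $\mathcal O\ge\min\{1,\delta h\}$, where $h=\lfloor\log_2M\rfloor$. To see this, note that any scalar objective $f$ is realized by $\phi_1(q_1)=f(q_1)/2$ and $\phi_2(q_2)=f(d-q_2)/2$.

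Start with $f_\emptyset(x)=3x^2/4$ and $J_\emptyset=[-1,1]$. Suppose that $1<f_u''<2$ and that the minimizer of $f_u$ is interior to $J_u$. Let $f_{u0}$ and $f_{u1}$ be $f_u\pm\beta$, where $\beta$ is a smooth bump supported in $J_u$ with nonzero slope at that minimizer. If $\beta$ is small in $C^2$, the curvature bounds persist and the two new minimizers are distinct interior points of $J_u$. Enclose them in the interiors of disjoint closed intervals $J_{u0},J_{u1}\subset J_u$. The modes are the binary words of length $h$, and all modes extending $u$ agree with $f_u$ outside $J_u$.

We may assume $\delta h\le1$. At each time $\lfloor j/\delta\rfloor$, start from the empty word. For each of the next $h$ queries, pass to a child whose interval misses the query and answer with that child's function. The word reached is consistent with all $h$ answers, and we take it as the mode for the whole block. None of these $h$ queries lies in its interval, which proves the claim.

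Thus, when $M$ is a power of two, the outage in Theorem 1 is already optimal for two drones with $\kappa\le2$.

## VII. The Proof of Theorem 1

### A. Learning the automaton

*Proof of Theorem 1(a).* At each queried point, number the distinct answers $1,2,\dots$ in order of first appearance during the run. The algorithm can compute these numbers. They never change, and they do not exceed $M$.

Let $\mathfrak A_j$ be the finite set of automata of the following form. The states are $1,\dots,j$, and the initial state is $1$. Each state has a query point in $j^{-2}\mathbb Z^n\cap j\mathbb B$. The next state is a function of the current state and of the number of the answer, truncated at $j$.

The algorithm runs in stages. Stage $j$ consists of $(j+1)|\mathfrak A_{j+1}|$ blocks of $j$ steps each, and we denote its length by $T_j$. A *miss* in stage $j$ is a step with $|g_k|>1/j$. The *score* of an automaton is the largest number of misses it has made in one block of the current stage, or zero if it has not been used. In each block, the algorithm runs a member of $\mathfrak A_j$ of least score from its initial state. The estimate $y_k$ is a past query whose answer has least norm.

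Fix a run. Let $p_V$ be a point of $j^{-2}\mathbb Z^n$ nearest to the point $x_V$ of Lemma 1. For large $j$, it lies in $j\mathbb B$, and gradients that differ at $x_V$ also differ at $p_V$. A majority of $V$ that agrees at $p_V$ then agrees at $x_V$, where its gradient is zero. Its gradient at $p_V$ thus has norm at most $L\sqrt n/j^2\le1/j$. So Lemma 2 applies with $\varepsilon=1/j$.

For large $j$, some member of $\mathfrak A_j$ implements (4) throughout this run. Indeed, label states by the sets $V$, use (4) for each answer number that ever occurs at $p_V$, and fill in the other transitions arbitrarily. By Lemma 2 and (1), the score of this automaton never exceeds
$$s_j:=m(\delta j+N_0+1).$$

Call a block *exceptional* if it has more than $s_j$ misses. The automaton used in such a block is never selected again in that stage. Hence, for large $j$, the exceptional blocks of stage $j$ have total length at most $j|\mathfrak A_j|=T_{j-1}/(j-1)$. If $T$ lies in stage $j$, then $T\ge\sum_{l<j}T_l$, and exceptional blocks occupy at most
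$$O(1)+\sum_{l<j}T_l/l=o(T)$$
of the first $T$ steps. The unfinished block has length at most $j=o(T)$. In every other block of stage $l$, the fraction of misses is at most $s_l/l$, which tends to $\delta m$.

The misses therefore have upper density at most $\delta m$, and (2) gives $\mathcal O\le\delta m$. If $\delta m<1$, infinitely many steps are not misses. The least norm of an answer then tends to zero, and (2) gives $|y_k|_Z\to0$. ∎

### B. Hiding the minimizer

The next lemma builds two objectives with distant minimizers that can be told apart only near the set where a given function is negative.

**Lemma 3.** Let $0<\gamma\le\Lambda$, $0<\eta\le1$ and $R\ge1$. Let $P:\mathbb R^{n-1}\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with $P(v_0)\le-\gamma$ for some $v_0\in\mathbb B$. Put $\mu=\gamma/(4R^2)$ and $\ell=4\Lambda/\eta$. For $x=(v,\zeta)\in\mathbb R^{n-1}\times\mathbb R$, define
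$$F^\pm(x)=\max\{P(v)+\mu R|\zeta|,\ \mp\mu R\zeta\},$$
$$f^\pm(x)=\min_{x'}\Big\{F^\pm(x')+\frac\ell2|x'-x|^2\Big\}+\frac\mu2|x|^2 .$$
Then:

1. $f^\pm$ satisfies Assumption 2 with $\kappa\le17\Lambda R^2/(\eta\gamma)$.
2. The minimizer of $f^\pm$ lies in $(0,\pm R)+\mathbb B$.
3. If $P\ge0$ on $v+\eta\mathbb B$, then near $(v,\zeta)$ the functions $f^+$ and $f^-$ coincide and depend on $P$ only through its restriction to $v+\eta\mathbb B$.

*Proof.* The minimum is a Moreau envelope, so it is convex with an $\ell$-Lipschitz gradient. Thus $\kappa=1+\ell/\mu$, which gives item 1.

Since $\mu R\le\Lambda$, the function $F^\pm$ is $2\Lambda$-Lipschitz. The minimizing $x'$ therefore lies within $2\Lambda/\ell=\eta/2$ of $x$. Wherever $P\ge0$ we have $F^\pm=P+\mu R|\zeta|$. This gives item 3.

For item 2, replace $F^\pm$ by its affine minorant $\mp\mu R\zeta$. This yields
$$f^\pm(x)\ge\frac\mu2|x-(0,\pm R)|^2-\frac{\mu R^2}2-\frac{\mu^2R^2}{2\ell}.$$
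At $x=(v_0,\pm R)$, the minimizing point for the minorant is $x'=(v_0,\pm R(1+\mu/\ell))$. There $F^\pm$ equals the minorant, because $P(v_0)+2\mu R^2(1+\mu/\ell)\le-\gamma+4\mu R^2=0$. So equality holds at $(v_0,\pm R)$. The minimizer of $f^\pm$ is therefore within $|v_0|\le1$ of $(0,\pm R)$. ∎

### C. A convex realization of search in a tree

Let $h=m-1$. The *nodes* are the binary words of length at most $h$, ordered by the prefix relation, together with a spare node $\circ$. The spare node is incomparable with every word, and $|\circ|:=0$.

Let $\Sigma'$ consist of $\circ$ and the words of length $h$, so that $|\Sigma'|=2^{m-1}+1\le M$. For a node $u$, let $\Sigma_u$ be the set of elements of $\Sigma'$ that equal $u$ or descend from it.

**Lemma 4.** There are $\eta\in(0,1]$ and convex Lipschitz functions $P_i:\mathbb R^2\to\mathbb R$, $i\in\Sigma'$, each negative somewhere in $\mathbb B$, with the following property. For every node $u$ and every $v\in\mathbb R^2$, at least one of the sets $\Sigma_u$ and $\Sigma'\setminus\Sigma_u$ has all its functions $P_i$ equal and positive on $v+\eta\mathbb B$.

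*Proof.* Give each node an affine function $\lambda_u(v)=4-c_u(1-\langle e_u,v\rangle)$, with $|e_u|=1$ and $c_u>0$. Define the caps
$$I_u=\{v\in\mathbb B:\lambda_u(v)>3\}\ \subset\ O_u=\{v\in\mathbb B:\lambda_u(v)\ge-3\}.$$
The cap $I_u$ is relatively open in $\mathbb B$ and contains an arc of the circle, while $O_u$ shrinks to $\{e_u\}$ as $c_u\to\infty$. We can therefore choose the parameters inductively so that $O_\emptyset\cap O_\circ=\emptyset$ and so that $O_{u0},O_{u1}$ are disjoint subsets of $I_u$. Then incomparable nodes have disjoint caps, and $O_w\subset I_u$ whenever $w$ strictly descends from $u$.

Let $A=2+\max_u\max_{\mathbb B}|\lambda_u|$, and set
$$a_u=A^{-|u|}(2-\lambda_u),\qquad b_u=A^{|u|+1}(2+\lambda_u).$$
On $\mathbb B$ we have $a_u\le A^{1-|u|}$ and $b_u\le A^{|u|+2}$. Moreover, $a_u<0$ on $I_u$ and $b_u<0$ on $\mathbb B\setminus O_u$.

For each $i\in\Sigma'$, pick $v_i\in I_i$ with $|v_i|<1$, and fix $r$ with $\max_i|v_i|<r<1$. Choose $B$ so large that $Q(v)=B(|v|-r)$ dominates all $a_u$ and $b_u$ for $|v|\ge1$. This is possible because $Q(v)\ge B(1-r)|v|$ there. Define
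$$P_i=\max\Big\{Q,\ \max_{u:\,i\in\Sigma_u}a_u,\ \max_{u:\,i\notin\Sigma_u}b_u\Big\}.$$
Every term is negative at $v_i$. Outside $\mathbb B$, all $P_i$ equal $Q>0$. For $v\in\mathbb B$, consider two cases.

*Case $\lambda_u(v)\le1$.* The modes in $\Sigma_u$ share the term $a_u\ge A^{-|u|}$. Their lists of terms differ only at strict descendants $w$ of $u$. For such $w$ we have $a_w\le A^{-|u|}$, and $b_w<0$ because $v\notin I_u$. So these $P_i(v)$ are equal and positive.

*Case $\lambda_u(v)\ge-1$.* The modes outside $\Sigma_u$ share the term $b_u\ge A^{|u|+1}$, as well as $b_w$ for all descendants $w$ of $u$, and $Q$. Every other term is at most $b_u$:

- each $a_w$ is at most $A$;
- if $w$ is a strict ancestor of $u$, then $b_w\le A^{|u|+1}$;
- if $w$ is incomparable with $u$, then $b_w<0$, because $v\in O_u$.

So these $P_i(v)$ are equal and positive.

Finally, choose $\eta\le1$ with $\eta\max_uc_u\le1$. On any ball of radius $\eta$, either $\lambda_u\le1$ throughout or $\lambda_u\ge-1$ throughout. ∎

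### D. The switching signal

*Proof of Theorem 1(b).* Apply Lemma 3 to each $P_i$, with common constants $\gamma,\Lambda,\eta$ that depend only on $M$. Repeat functions if necessary to obtain $M$ modes. The resulting families have the stated conditioning and minimizers.

Call $W\subset\Sigma'$ *quiet at $x$* if all the functions $f_i^+,f_i^-$ with $i\in W$ coincide near $x$. By Lemmas 3 and 4,
$$\text{for all $u$ and $x$, either $\Sigma_u$ or $\Sigma'\setminus\Sigma_u$ is quiet at $x$.}\tag{5}$$
A set has *height $r$* if, for some word $u$ of length $h-r$, it equals $\Sigma_u$ or $(\Sigma_u\setminus\{i\})\cup\{\circ\}$ with $i\in\Sigma_u$. Sets of height zero are singletons. We need two facts.

**(H1)** *For every $x$, a set of height $r\ge1$ contains a set of height $r-1$ that is quiet at $x$.*

For $\Sigma_u$, apply (5) to $u0$: either $\Sigma_{u0}$ or $\Sigma_{u1}$ is quiet. For $(\Sigma_u\setminus\{i\})\cup\{\circ\}$, let $u',u''$ be the children of $u$, with $i\in\Sigma_{u''}$. Applying (5) to $u'$ shows that either $\Sigma_{u'}$ or $(\Sigma_{u''}\setminus\{i\})\cup\{\circ\}$ is quiet.

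**(H2)** *If $\{i\}$ is not quiet at $x$, then $\Sigma'\setminus\{i\}$ is quiet at $x$ and has height $h$.*

This is (5) with $u=i$, together with the definition of height for the empty word.

We construct the signal in *rounds*, starting from an arbitrary mode. The query $x_k$ is determined before $\sigma(k)$ has to be chosen. A round may begin at step $k$ if the current mode $i$ is not quiet at $x_k$. We then answer with the common function of $\Sigma'\setminus\{i\}$, using (H2). For each of the next $h$ queries, we pass to a quiet subset by (H1) and answer with its common function.

After these $m=h+1$ steps, a single mode $i'$ remains. Set $\sigma=i'$ from step $k$ until the next round. All $m$ answers are correct for both $f_{i'}^+$ and $f_{i'}^-$. Outside these $m$ steps, we answer with the active member of the family $(f_i^+)$.

Suppose first that $\delta m\le1$, and put $w_j=\lfloor(j+1)/\delta\rfloor-\lfloor j/\delta\rfloor\ge m$. Round $0$ begins at the first opportunity. If round $j$ begins at $t_j$, round $j+1$ begins at the first opportunity at or after $t_j+w_j$, if there is one. Any $p$ consecutive $w_j$ sum to more than $p/\delta-1$. So $p+1$ switches in $(s,t]$ force $t-s>p/\delta$, and (1) holds with $N_0=1$.

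The active mode is quiet at $x_k$ at every step outside the intervals $[t_j+m,t_j+w_j)$. At most $\delta T+1$ rounds begin before $T$. The number of steps before $T$ that are not quiet is thus at most
$$(\delta T+1)(1/\delta-m)\le(1-\delta m)T+1/\delta.$$
At a quiet step, $g_k$ is the gradient of both $f_{\sigma(k)}^+$ and $f_{\sigma(k)}^-$. One of their minimizers is at distance at least $R-1\ge1$ from $x_k$, so $|g_k|\ge\mu$. Hence $x_k$ is at distance at least $\mu/L$ from both minimizers. This proves $\mathcal O\ge\delta m$.

If $\delta m\ge1$, use the signal constructed for $\delta=1/m$. Then $w_j=m$ and every step is quiet. Thus $\mathcal O=1$, and the two families produce the same answers and the same estimates. Each $y_k$ is at distance at least $R$ from one of the points $(0,0,\pm R)$. One of the two signs occurs infinitely often, which proves the last claim. ∎

## VIII. The Proof of Theorem 2

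Lemma 1 halves the number of modes that are consistent with an answer. Here we instead halve, for every mode at once, the fraction of answers that are consistent with it. This can be done with gradient steps.

### A. The algorithm

Put $G_d=G(1-\frac1{2\kappa})^d$. The algorithm maintains a tree whose root has height $\tau$. A node of height $r\ge1$ stores:

- a stack $(p_0,\dots,p_d)$ with $p_0=x_0$, whose top $p_d$ is the node's *probe*;
- a multiset of answers, called its *pool*;
- a list of *representative* answers, each with a child of height $r-1$.

A new node has $d=0$, an empty pool and an empty list. Nodes of height zero store nothing.

Time is divided into *episodes*, each starting at the root. At a node of positive height, query its probe and receive $g$.

1. If $|g|\le\varepsilon$, keep querying the same point until an answer has norm greater than $\varepsilon+2\nu$. Then *abandon* the episode.
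2. Otherwise, move to the child of the first representative within $2\nu$ of $g$. If there is none, first add $g$ as a representative, with a new child.

The episode is *complete* when it reaches height zero. Each visited node of height $r\ge1$ then processes the answer $g$ that it received.

3. If some vector in the pool is farther than $10\nu$ from $g$, discard $g$ and one such vector. Otherwise, add $g$ to the pool.
4. If the pool now has $K^{r-1}$ elements, make a *move*: push $p_d-g/L$ if $|g|\le G_d+15\nu$, and pop $p_d$ otherwise. Then empty the pool and delete the representatives and their subtrees.

At $d=0$ we have $|g|\le G+\nu$, so $p_0$ is never popped. Processed answers have norm greater than $\varepsilon$, so a push requires
$$G_d>\varepsilon-15\nu\ge\varepsilon/2.\tag{6}$$
Hence $d\le N$ at all times. A push has length at most $2G_d/L$, so every probe is within $\sum_d2G_d/L=4G/\mu$ of $x_0$.

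### B. Halving at one node

Fix a mode $i$. Call an answer at a probe $p$ *near* if it is within $5\nu$ of $\nabla f_i(p)$.

**Lemma 5.** Let $b=K^{r-1}$. If a node of height $r\ge1$ has processed $E$ answers, at most $(E+b(N+1))/2$ of them are near.

*Proof.* Call the stack entry $p_j$ *valid* if $|\nabla f_i(p_j)|\le G_j$. Let $\Phi$ be the number of valid entries minus the number of invalid entries among $p_1,\dots,p_d$. Initially $\Phi=0$. We always have $\Phi\le N$, and each move changes $\Phi$ by $\pm1$.

Call a move *accurate* if $|g-\nabla f_i(p_d)|\le15\nu$. An accurate pop has $|\nabla f_i(p_d)|>G_d$, so it removes an invalid entry. An accurate push adds a valid entry, since (3) and (6) give
$$|\nabla f_i(p_d-g/L)|\le(1-\tfrac1\kappa)(G_d+30\nu)+15\nu\le(1-\tfrac1\kappa)G_d+\tfrac1{2\kappa}G_d=G_{d+1}.$$
Every accurate move thus increases $\Phi$. So accurate moves outnumber inaccurate ones by at most $N$.

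Now count near answers as $+1$ and all others as $-1$. A discarded pair contributes at most $0$. The vectors in a pool are pairwise within $10\nu$, so a full pool containing a near answer causes an accurate move. A full pool therefore contributes at most $b$ if its move is accurate, and exactly $-b$ otherwise. The current pool contributes at most $b$. The total is at most $b(N+1)$. ∎

### C. Halving along the tree

**Lemma 6.** Suppose that $E$ complete episodes have passed through a node of height $r$, and that $\sigma\equiv i$ during $E_i$ of them. Then
$$E_i\le2^{-r}\Big[\Big(1+\frac r\tau\Big)E+\frac{K^r}{2\tau M}\Big].$$

*Proof.* The case $r=0$ is trivial. Let $r\ge1$ and $b=K^{r-1}$. The node has made at most $E/b$ moves. Between two moves its representatives are pairwise more than $2\nu$ apart, so they come from distinct modes. It has therefore had at most $M(E/b+1)$ children.

Consider the children visited by at least one of the $E_i$ episodes. The representative of such a child is within $3\nu$ of the gradient of $f_i$ at the probe. Every answer routed to that child is therefore near. Summing the induction hypothesis over these children and using Lemma 5, we obtain
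$$\begin{aligned}E_i&\le2^{1-r}\Big[\Big(1+\frac{r-1}\tau\Big)\frac{E+b(N+1)}2+\frac{E+b}{2\tau}\Big]\\&\le2^{-r}\Big[\Big(1+\frac r\tau\Big)E+b(2N+3)\Big].\end{aligned}$$
Since $b(2N+3)=K^r/(2\tau M)$, the claim follows. ∎

*Proof of Theorem 2.* Suppose that $E$ episodes have been completed by step $T$, and that the mode changes within $E'$ of them. Apply Lemma 6 at the root, sum over $i$, and use $M2^{1-\tau}\le1/(\tau+1)$. This gives
$$E-E'\le\frac E{\tau+1}+\frac{2^{-\tau}K^\tau}{2\tau},\qquad\text{hence}\qquad\tau E\le(\tau+1)E'+\tfrac12K^\tau .$$

Let $E''$ be the number of abandoned episodes. Each contains two answers at the same point that differ by more than $2\nu$, so the mode changes within it. Thus $E'+E''\le S(0,T)$.

Every episode, including an unfinished one, has at most $\tau$ answers of norm greater than $\varepsilon+2\nu$. A true gradient of norm greater than $2\varepsilon$ produces such an answer. The number of these steps is therefore at most
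$$\tau(E+E''+1)\le(\tau+1)S(0,T)+\tfrac12K^\tau+\tau\le(\tau+1)S(0,T)+K^\tau.\qquad∎$$

## IX. The Proof of Theorem 3

### A. The upper bound

We use the following known fact. It is obtained by running Nesterov's method [18] and then the method of Kim and Fessler [19], a combination noted in [20].

*There is an absolute constant $C_0\ge1$ such that, for every $\tau\ge1$ and $\ell>0$, some method with fixed coefficients has the following property. Started at $w$ on a convex function $\psi$ with an $\ell$-Lipschitz gradient and a minimizer $p$, it makes $\tau$ gradient queries, and its last query $\bar x$ satisfies $|\nabla\psi(\bar x)|\le C_0\ell|w-p|/\tau^2$.*

Let $\tau=\lfloor1/(2\delta)\rfloor$.

*Case $\tau^2<10C_0$.* Here $\delta$ is bounded below by an absolute constant, and gradient descent suffices, as in [6]. Let $y_k=x_k$ and $x^+=x-g/L$, and let $z$ be the active minimizer. By (3), $\langle g,x-c\rangle\ge\frac3{4L}|g|^2+\frac\mu4|x-z|^2-D|g|$. Hence
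$$|x^+-c|^2\le|x-c|^2-\frac{|x-z|^2}{2\kappa}+2D^2\le\Big(1-\frac1{4\kappa}\Big)|x-c|^2+\frac52D^2 .$$
This gives $\limsup_k|y_k-c|^2\le10\kappa D^2$.

*Case $\tau^2\ge10C_0$.* Put $\lambda=\tau^2/(10C_0L)\ge1/L$. The algorithm keeps an anchor $w$, which is also its estimate. In each block of $\tau$ steps, it runs the above method from $w$, with $\ell=2L$, as if on $\psi=f_\sigma+|\cdot-w|^2/(2\lambda)$. Let $g$ be the answer at the last query $\bar x$, and put
$$\rho=\lambda g+\bar x-w,\qquad d=|\bar x-w|.$$
If $|\rho|\le d/4$, set $w^+=w-\lambda g$, as in [17]. Otherwise, leave $w$ unchanged.

A block without a switch passes this test. Indeed, in such a block $\rho=\lambda\nabla\psi(\bar x)$, so $|\rho|\le|w-p|/5$. Strong convexity of $\psi$ gives $|\bar x-p|\le|\rho|$, and hence $d\ge4|\rho|$. By (1), there are infinitely many such blocks.

Now consider any block that passes the test, with or without switches. Let $z$ be the minimizer active at its last step. Since $w^+=\bar x-\rho$ and $\lambda|g|\le5d/4$, inequality (3) gives
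$$\begin{aligned}|w^+-c|^2-|w-c|^2&=|\rho|^2-d^2-2\lambda\langle g,\bar x-c\rangle\\&\le-\tfrac{15}{16}d^2-2\lambda\mu|\bar x-z|^2+\tfrac52dD\\&\le-\tfrac12d^2-2\lambda\mu|\bar x-z|^2+4D^2.\end{aligned}$$
Let $a=\min\{1/2,2\lambda\mu\}$. Because $|w-c|^2\le3(d^2+|\bar x-z|^2+D^2)$, we obtain
$$|w^+-c|^2\le(1-a/3)|w-c|^2+5D^2.$$
Thus $\limsup_k|y_k-c|^2\le15D^2/a$. Finally, $1/a\le2+5C_0\kappa/\tau^2$ and $\tau\ge1/(4\delta)$, which proves (a).

### B. The lower bound

Let $\tau=\lceil1/\delta\rceil\le2/\delta$, and set $\eta=1/(4\tau^{3/2})$, $\gamma=1/(2\sqrt\tau)$ and $R=\delta\sqrt\kappa/24$. For each permutation $\pi$ of $\{1,\dots,\tau\}$ and each $\xi\in\{\pm1\}^\tau$, take the function of [15], [16],
$$P_{\pi,\xi}(v)=\max_{1\le j\le\tau}\{\xi_jv_{\pi(j)}+2\eta(\tau+1-j)\}.$$
It is $1$-Lipschitz, and it equals $-\gamma$ at the unit vector with $v_{\pi(j)}=-\xi_j/\sqrt\tau$. Lemma 3 gives two families with centers $(0,\pm R)$, with $D=1$, and with condition number at most $136\tau^2R^2\le\kappa$.

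Choose a mode for each block of $\tau$ steps as follows. At the $j$th query $(v,\zeta)$ of the block, let $\pi(j)$ be an unused coordinate of $v$ of largest modulus. Choose $\xi_j$ so that $\xi_jv_{\pi(j)}=|v_{\pi(j)}|$. On $v+\eta\mathbb B$, the $j$th term of $P_{\pi,\xi}$ is at least
$$|v_{\pi(j)}|+\eta+2\eta(\tau-j)>0,$$
and every later term is at most this number. By Lemma 3, the answer depends neither on the later choices nor on the sign $\pm$.

The resulting signal satisfies (1) with $N_0=1$, and both families produce the same estimates. For one of the two centers $c$, we have $|y_k-c|\ge R$ infinitely often. ∎

## X. Conclusions

For deterministic algorithms and worst-case signals, a switch among $M$ smooth convex objectives costs exactly $\lceil\log_2M\rceil$ gradient measurements. Above this average dwell time, one algorithm with no knowledge of the problem has an estimate whose limit set consists of minimizers. At or below it, every algorithm can be left at a distance of order $\sqrt\kappa D$ from them, with a constant depending on $M$. With no restriction on $M$, the optimal ultimate bound is of order $\delta\sqrt\kappa D$ once $\delta\sqrt\kappa$ is large.

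The lower bounds use objectives that coincide on open sets, and particular families can be easier. Our algorithms are centralized, and the additive term in Theorem 2 is $(M\kappa\log(2G/\varepsilon))^{O(\log M)}$. We do not know whether a polynomial additive term is compatible with $O(\log M)$ steps per switch.
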